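# Exact Momentum Conditions for the Convergence of Cyclic and Almost-Cyclic Learning with Restart

Claude

*Autonomous unpublished manuscript*

Abstract— **Incremental gradient learning is considered in which the momentum is switched off at the first step of every training cycle. We determine which momentum schedules force the gradient of the error to tend to zero along bounded weight sequences, for all sample errors with locally Lipschitz gradients. The answer depends on the order of the samples. If the order may change arbitrarily, the exact condition is that local averages of the momentum coefficients are square summable. If the order is fixed, and the learning rates are specified up to bounded factors, the exact condition is that the schedule is the sum of such a sequence and a null sequence of bounded variation. Thus a fixed order tolerates arbitrarily slow monotone decay, and yet lowering the momentum can destroy the guarantee. Uniformly random orders need no decay. The exact condition for networks with smooth activation functions is also obtained.**

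Index Terms— **Almost-cyclic, bounded variation, convergence, cyclic, momentum, restart, Whitney extension.**

## I. Introduction

Incremental backpropagation updates the weights of a network after each sample. In cyclic learning all training cycles use one order of the samples, and in almost-cyclic learning the order is chosen anew for each cycle [2]. Both are commonly combined with momentum. We write $\eta_m$ and $\mu_m$ for the learning rate and the momentum coefficient of the $m$th cycle.

Without momentum, the gradient tends to zero for all orders when $\sum\eta_m=\infty$ and $\sum\eta_m^3<\infty$ [3]. Methods that carry the momentum from one cycle into the next have been analyzed with constant momentum coefficients [4]–[6].

Less is known when the momentum is restarted in each cycle. Wang, Yang, and Wu [1] prove weak convergence (the gradient tends to zero) if $\sum\mu_m^2<\infty$. They deduce strong convergence (the weights converge) under a condition on the stationary set. The weakest earlier momentum condition known to us is $\sum\eta_m\mu_m<\infty$, due to Mangasarian and Solodov [7]. In [1] the same condition is imposed on both kinds of order, and the restart is regarded as a harmless technical device. This suggests a question: *which momentum schedules does the restart really permit, and are they the same for the two kinds of order?*

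The restart gives the early samples of a cycle more weight than the late ones, so the order acts at first order in the learning rate. A related first-order effect of optimizer memory is studied by Sweeney [8]. With a changing order, the unequal weights act as an external force. With a fixed order, they deform the error function. Our contributions are as follows.

1) *For arbitrary orders, we find the necessary and sufficient condition on the momentum.*

For nonincreasing schedules it is $\sum\eta_m\mu_m^2<\infty$, which is strictly weaker than the conditions of [1] and [7].

2) *For a fixed order, we find a different necessary and sufficient condition.*

It restricts the oscillation of a vanishing schedule and places no restriction on its rate of decay. Essentially, the schedule must have finite energy in the total variation denoising model of Rudin, Osher, and Fatemi [9]. The necessity of this condition is the main result of the paper.

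3) *We also settle uniformly random orders and smooth activation functions.*

These two complements follow from the classical arguments of [10] and [11].

The counterexamples descend from Whitney's function that is not constant on an arc of critical points [12]. It is well known that convergence proofs can break down when Sard's theorem fails [11], and pathological nonsmooth examples are given in [13]. The task here is to build an error function with a Lipschitz gradient for *every* schedule that violates the condition. We use the dual solution of the denoising problem, a variant of Assouad's snowflake embedding [14], and the Whitney–Glaeser extension theorem [15].

Section II describes the algorithm. The results are stated in Section III and proved in Section IV. Section V concludes the paper.

## II. Cyclic and Almost-Cyclic Learning with Restarted Momentum

Let $E_0,\dots,E_{J-1}:\mathbb R^d\to\mathbb R$ be the sample errors, and let $E=\sum_jE_j$. For the three-layer network of [1], with activation functions $f$ and $g$,

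$$E_j(\mathbf w)=\tfrac12\Big(O^j-f\Big(\sum_iu_i\,g(\mathbf v_i\cdot\mathbf x^j)\Big)\Big)^2. \tag{1}$$

We allow general sample errors unless (1) is mentioned. The $m$th cycle uses a permutation $\pi_m$ of $\{0,\dots,J-1\}$ and performs the updates

$$\begin{aligned}
\mathbf w^{mJ+1}&=\mathbf w^{mJ}-\eta_m\nabla E_{\pi_m(0)}(\mathbf w^{mJ}),\\
\mathbf w^{mJ+j+1}&=\mathbf w^{mJ+j}-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j})+\mu_m(\mathbf w^{mJ+j}-\mathbf w^{mJ+j-1})
\end{aligned} \tag{2}$$

for $j=1,\dots,J-1$. In cyclic learning every $\pi_m$ is the identity. In almost-cyclic learning the $\pi_m$ are arbitrary.

Write $\mathbf w_m=\mathbf w^{mJ}$. Summing (2) over a cycle gives

$$\mathbf w_{m+1}=\mathbf w_m-\eta_m\sum_{j=0}^{J-1}a_j(\mu_m)\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j}),\qquad a_j(\mu)=1+\mu+\dots+\mu^{J-1-j}. \tag{3}$$

Remark: By (3), a cycle in the fixed order is approximately a gradient step for the weighted error

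$$\mathcal E(\mathbf w,\mu)=\sum_ja_j(\mu)E_j(\mathbf w),$$

and $\mathcal E(\cdot,0)=E$.

## III. Main Results

We use the following assumptions:

- (A1) every $\nabla E_j$ is locally Lipschitz continuous;
- (A2) $\eta_m>0$, $\sum\eta_m=\infty$, $\sum\eta_m^2<\infty$;
- (A3) $\mu_m\ge0$ and $\sup\mu_m<\infty$;
- (A4) the weights stay in a compact set $\Omega$;
- (A5) no coordinate projection of $\{\mathbf w\in\Omega:\nabla E(\mathbf w)=0\}$ has an interior point.

For (1), (A1) holds when $f'$ and $g'$ are locally Lipschitz. These are therefore the assumptions of [1], with $\sum\mu_m^2<\infty$ replaced by boundedness.

Let $t_m=\sum_{l<m}\eta_l$, and group the cycles into blocks $I_k=\{m:k\le t_m<k+1\}$. For a real sequence $\rho$, put

$$\|\rho\|_*^2=\sum_{k}\Big(\sum_{m\in I_k}\eta_m|\rho_m|\Big)^2 .$$

We consider three conditions on the momentum, each of which implies the next:

- (M1) $\|\mu\|_*<\infty$;
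- (M2) $\|\mu-\lambda\|_*<\infty$ for some sequence $\lambda_m\to0$ with $\sum|\lambda_{m+1}-\lambda_m|<\infty$;
- (M3) $\sum_{m\in I_k}\eta_m\mu_m\to0$ as $k\to\infty$.

These conditions are unchanged if finitely many cycles are dropped, or if the $\eta_m$ are multiplied by factors bounded away from $0$ and $\infty$. Indeed, each old block then meets a bounded number of new blocks, and conversely.

**Theorem 3.1:** Assume (A1)–(A3). The weak convergence

$$\lim_{n\to\infty}\nabla E(\mathbf w^n)=0 \tag{4}$$

holds in each of the following cases:

(a) for all orders, under (A4) and (M1);

(b) for cyclic learning, under (A4) and (M2);

(c) for independent uniformly random orders, almost surely on the event that the weights are bounded.

If (A5) also holds, the weights converge to a stationary point.

**Theorem 3.2:** Let $\eta_m$ and $\mu_m$ satisfy (A2) and (A3).

(a) If (M1) fails, there are sample errors satisfying (A1), an initial weight, and a sequence of orders for which (A4) holds and (4) fails.

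(b) If (M2) fails, there are sample errors satisfying (A1), an initial weight, and learning rates $\eta_m'\in[\eta_m/100,\,3\eta_m]$ for which cyclic learning satisfies (A4) and violates (4).

In both cases $J\le3$ and $d\le15$ suffice.

**Theorem 3.3:** Assume (A1)–(A4) and $E\in C^d$. Then (M3) implies (4) for all orders. Conversely, if (A2) and (A3) hold and (M3) fails, there is a network (1) with logistic $g$ and linear $f$ for which cyclic learning satisfies (A4) and violates (4).

We add some comments. By the Cauchy–Schwarz inequality, $\sum\eta_m\mu_m^2<\infty$ implies (M1), and the two are equivalent for nonincreasing $\mu_m$. For $\eta_m=(m+1)^{-a}$ with $1/2<a\le1$ and $\mu_m=(m+1)^{-b}$, the conditions compare as follows.

| Result | Orders | Range of $b$ |
|---|---|---|
| [1] | all | $b>1/2$ |
| [7] | fixed | $b>1-a$ |
| (M1), exact | all | $b>(1-a)/2$ |
| (M2), exact | fixed | $b>0$ |
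| Theorem 3.1(c) | uniformly random | $b\ge0$ |

Condition (M2) does not pass to smaller schedules. The schedule $\mu_m=3/\sqrt{k+1}$ for $m\in I_k$ satisfies it. The smaller schedule $(2+(-1)^k)/\sqrt{k+1}$ does not, because (M2) makes the differences of consecutive block means square summable.

Theorem 3.2 concerns the class (A1). We do not claim that its sample errors have the form (1). By Theorem 3.3, they cannot be $C^\infty$ when (M3) holds.

## IV. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the running indices or on time.

### A. Sufficiency and the Smooth Case

Under (A1)–(A4), we have $\mathbf w^{mJ+j}=\mathbf w_m+O(\eta_m)$ for $0\le j\le J$. It is therefore enough to prove (4) along $\{\mathbf w_m\}$, and (3) becomes

$$\mathbf w_{m+1}=\mathbf w_m-\eta_m\sum_ja_j(\mu_m)\nabla E_{\pi_m(j)}(\mathbf w_m)+O(\eta_m^2). \tag{5}$$

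The first lemma is a variant of [1, Lemma 4.2].

**Lemma 4.1:** Let $\{\mathbf z_m\}$ be bounded, with $\|\mathbf z_{m+1}-\mathbf z_m\|\le C\eta_m$. If $\mathbf r_m\to0$ and $\sum\eta_m\|\nabla E(\mathbf z_m)+\mathbf r_m\|^2<\infty$, then $\nabla E(\mathbf z_m)\to0$.

*Proof:* Suppose that $\|\nabla E(\mathbf z_l)\|\ge\varepsilon$ for some large $l$. Then $\|\nabla E(\mathbf z_m)+\mathbf r_m\|\ge\varepsilon/2$ whenever $t_l\le t_m\le t_l+c\varepsilon$. The tail of the series from $l$ on is thus at least $c\varepsilon^3/4$. This is possible for only finitely many $l$. ∎

*Proof to Theorem 3.1:* In case (a) put $\lambda=0$, and in case (b) take $\lambda$ from (M2). In both cases (5) gives

$$\mathbf w_{m+1}=\mathbf w_m-\eta_m\nabla\mathcal E(\mathbf w_m,\lambda_m)+\mathbf e_m,\qquad\|\mathbf e_m\|\le C\eta_m(|\mu_m-\lambda_m|+\eta_m).$$

The block sums $\varepsilon_k=\sum_{I_k}\|\mathbf e_m\|$ are square summable. Starting from zero at an index beyond which $\eta_m\le1$, define $\mathbf d_{m+1}=(1-\eta_m)\mathbf d_m+\mathbf e_m$. Then

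$$\max_{m\in I_k}\|\mathbf d_m\|\le C\sum_{j\le k}e^{j-k}\varepsilon_j .$$

The right side is square summable in $k$. Hence $\mathbf d_m\to0$ and $\sum\eta_m\|\mathbf d_m\|^2<\infty$.

The points $\mathbf z_m=\mathbf w_m-\mathbf d_m$ satisfy $\mathbf z_{m+1}=\mathbf z_m-\eta_m\nabla\mathcal E(\mathbf z_m,\lambda_m)+O(\eta_m\|\mathbf d_m\|)$. For large $m$, Taylor's formula gives

$$\mathcal E(\mathbf z_{m+1},\lambda_{m+1})\le\mathcal E(\mathbf z_m,\lambda_m)-\tfrac12\eta_m\|\nabla\mathcal E(\mathbf z_m,\lambda_m)\|^2+C\eta_m\|\mathbf d_m\|^2+C|\lambda_{m+1}-\lambda_m|.$$

Thus $\sum\eta_m\|\nabla\mathcal E(\mathbf z_m,\lambda_m)\|^2<\infty$. Since $\lambda_m\to0$, Lemma 4.1 yields (4).

In case (c), stop the process at the first cycle that starts outside a given ball. Before that cycle, (5) gives

$$E(\mathbf w_{m+1})=E(\mathbf w_m)-\eta_m\bar a_m\|\nabla E(\mathbf w_m)\|^2+N_m+O(\eta_m^2).$$

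Here $\bar a_m=J^{-1}\sum_ja_j(\mu_m)\ge1$, and the $N_m=O(\eta_m)$ are martingale differences. The stopped series $\sum N_m$ converges almost surely by (A2). Lemma 4.1 therefore applies almost surely on the event that the process never stops. Letting the radius run through the integers proves (c).

Finally, the steps tend to zero, so the accumulation set of the weights is connected. By (4) it consists of stationary points. Under (A5) each of its coordinate projections is a single point. ∎

*Proof to Theorem 3.3:* Cut $E$ off outside a ball whose interior contains $\Omega$, and let $\Phi$ be the time-one map of $\dot{\mathbf w}=-\nabla E(\mathbf w)$. Let $\mathbf z_k$ be the weight at the start of block $I_k$. By (5), (M3), and Gronwall's inequality, the weights in this block follow the flow from $\mathbf z_k$ up to $o(1)$. In particular, $\mathbf z_{k+1}=\Phi(\mathbf z_k)+o(1)$.

If $r$ is a regular value of $E$, then $E\circ\Phi<r$ on the compact set $\Omega\cap\{E\le r\}$. Hence, for large $k$, $E(\mathbf z_k)\le r$ implies $E(\mathbf z_{k+1})\le r$. The regular values of a $C^d$ function on $\mathbb R^d$ are dense by Sard's theorem, so $E(\mathbf z_k)$ converges. Every accumulation point $\mathbf z$ of $\{\mathbf z_k\}$ then satisfies $E(\Phi(\mathbf z))=E(\mathbf z)$ and is stationary. This proves (4).

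For the converse, take one hidden neuron and two samples with input $0$ and ideal outputs $1$ and $-1$. Only the output weight $u$ moves, and the sample errors are $\frac12(1\mp u/2)^2$. One cycle gives

$$u_{m+1}=\Big(1-\tfrac14\eta_m(2+\mu_m)+O(\eta_m^2)\Big)u_m+\tfrac12\eta_m\mu_m+O(\eta_m^2),$$

so $\{u_m\}$ is bounded. If $E'(u_m)=u_m/2$ tends to zero, summing this relation over a block gives (M3). ∎

### B. Reduction to a Forced Gradient Iteration

We turn to Theorem 3.2. In view of the last example, we may assume (M3). Let $\mathbf n=(1,1,0,\dots,0)\in\mathbb R^{15}$, and let $E$ be a function still to be constructed.

In case (a), take $E_0=E$, $E_1=-\mathbf n\cdot\mathbf w$, and $E_2=\mathbf n\cdot\mathbf w$, in the order $(0,1,2)$ or $(0,2,1)$. In case (b), take $E_0=E-\mathbf n\cdot\mathbf w$ and $E_1=\mathbf n\cdot\mathbf w$. Then (3) is exactly

$$\mathbf w_{m+1}=\mathbf w_m-h_m\nabla E(\mathbf w_m)+h_m\nu_m\mathbf n, \tag{6}$$

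where

$$\begin{aligned}
&\text{(a)}\quad h_m=\eta_m(1+\mu_m+\mu_m^2),&&\nu_m=\pm\mu_m/(1+\mu_m+\mu_m^2),\\
&\text{(b)}\quad h_m=\eta_m(1+\mu_m),&&\nu_m=\mu_m/(1+\mu_m).
\end{aligned}$$

In case (a) we may choose the signs. In case (b) we may multiply the $h_m$ by factors in $[1/100,3]$.

It suffices to find $E$ with a Lipschitz gradient and a bounded solution of (6), defined for large $m$, along which $\nabla E\not\to0$. Indeed, we can then cut $E$ off outside a large ball. Each map (6) becomes a bounded continuous perturbation of the identity and is onto by Brouwer's theorem. The solution therefore extends back to $m=0$.

Accordingly, we drop finitely many cycles so that $h_m\le1/10$. From now on, $t_m$ and $I_k$ are computed from $h_m$. The condition (M1) or (M2) that fails for $(\eta,\mu)$ also fails for $(h,|\nu|)$. For (M2), this is seen by truncating $\lambda$ to $[0,\sup\nu_m]$ and applying the Lipschitz map $\nu\mapsto\nu/(1-\nu)$.

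Define the bounded sequences

$$\xi^{(i)}_0=0,\qquad\xi^{(i)}_{m+1}=(1-ih_m)\xi^{(i)}_m+h_m\nu_m\qquad(i=1,2).$$

Let $y(t)$ be the piecewise linear function with $y(t_m)=\xi^{(1)}_m-\xi^{(2)}_m$. Its slope on $(t_m,t_{m+1})$ is $2\xi^{(2)}_m-\xi^{(1)}_m$. Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral one. Put $b_k=\int\chi(t-k)y(t)\,dt$ and

$$R(K,L)=\min_{\lambda_K,\dots,\lambda_L}\Big\{\frac12\sum_{k=K}^L(b_k-\lambda_k)^2+\sum_{k=K}^{L-1}|\lambda_{k+1}-\lambda_k|\Big\}. \tag{7}$$

This quantity is nondecreasing in $L$. By truncation, the minimizer satisfies $|\lambda_k|\le\max_{K\le j\le L}|b_j|$.

**Lemma 4.2:** The signs in case (a), or the factors in case (b), can be chosen so that $y(t)\to0$ and the following holds. There are numbers $\beta_k>0$ with $\beta_k\to0$ and $\beta_{k\pm1}\le2\beta_k$ such that, for large $K$,

$$|\dot y|\le C\beta_k\quad\text{on }[k,k+1], \tag{8}$$

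$$\sum_{k=K}^L\beta_k^2\le C\big(R(K,L)+\beta_K^2+\beta_L^2\big), \tag{9}$$

$$\lim_{L\to\infty}R(K,L)=\infty. \tag{10}$$

*Proof:* Let $W_k=I_k\cup I_{k+1}$. In case (a) put $\kappa_k=0$. In case (b), sort the cycles of $W_k$ by the value of $\nu_m$. Split them into a lower and an upper part, each carrying at least one third of $\sum_{W_k}h_m$, and let $\kappa_k$ be a value separating the two parts. Put

$$o_k=\sum_{m\in W_k}h_m|\nu_m-\kappa_k|,\qquad\beta_k=\max_j2^{-|j-k|}o_j .$$

These sets and numbers always refer to the unmodified steps. By (M3), $\kappa_k$, $o_k$, and $\beta_k$ tend to zero. Consecutive windows $W_k$ share a block, so

$$|\kappa_{k+1}-\kappa_k|\le C(o_k+o_{k+1}). \tag{11}$$

Not all $o_k$ vanish, since otherwise $\nu\equiv0$. Hence $\beta_k\ge c2^{-k}$.

Call $k$ a peak if $\beta_k=o_k$. The maximum defining any $\beta_j$ is attained at a peak. Let $P$ be a maximal set of peaks at mutual distance at least $5$. Every peak lies within distance $4$ of $P$, so

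$$\beta_j\le C\max_{k\in P}2^{-|j-k|}o_k. \tag{12}$$

On each window $W_k$ with $k\in P$ we allow two options. In case (a), all signs in the window are $+$, or all are $-$. In case (b), the steps of one part are divided by $100$, and those of the other part are multiplied by the factor in $[1,3]$ that preserves $\sum_{W_k}h_m$. Outside these windows we use the sign $+$ and the original steps, so the times $t_m$ there are unchanged.

For any choice of options, (11) gives $\sum_{I_j}h_m|\nu_m-\kappa_k|\le C2^{|j-k|}\beta_k$. The sequence $\xi^{(i)}_m-\kappa_k/i$ obeys the same recursion as $\xi^{(i)}_m$, with input $\nu_m-\kappa_k$. This recursion damps past inputs at least like $e^{-t}$, and $2<e$. Therefore

$$|\xi^{(i)}_m-\kappa_k/i|\le C\beta_k\qquad\text{for }|t_m-k|\le5. \tag{13}$$

This proves (8) and $y\to0$. It also gives $|2b_k-\kappa_k|\le C\beta_k$.

We now choose the options in increasing order of $k\in P$. The choice on $W_k$ does not affect $b_{k-1}$. For $t_m\in[k+2.9,\,k+4.1]$, the input $h_l(\nu_l-\kappa_k)$ of a cycle $l\in W_k$ enters $y(t_m)-\kappa_k/2$ with coefficient

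$$\prod_{l<r<m}(1-h_r)-\prod_{l<r<m}(1-2h_r)=e^{-\tau}-e^{-2\tau}+o(1),\qquad\tau=t_m-t_{l+1}\in[0.8,4.1].$$

For large $k$ this coefficient lies in $[0.01,0.3]$. The contribution of the window under the option that favors large $\nu_l$ thus exceeds that under the other option by at least $(0.01-0.003)o_k$. By (13), the state at the start of the window contributes the same amount under both options up to $o(1)\beta_k$, and $\beta_k=o_k$. Later cycles contribute equally. So the two values of $b_{k+3}$ differ by at least $c\,o_k$, and one option gives

$$|b_{k+3}-b_{k-1}|\ge c\,o_k. \tag{14}$$

For the minimizer in (7) and $k\in P\cap[K+1,L-3]$, (14) implies

$$o_k^2\le C\Big((b_{k-1}-\lambda_{k-1})^2+(b_{k+3}-\lambda_{k+3})^2+\sum_{j=k-1}^{k+2}|\lambda_{j+1}-\lambda_j|\Big).$$

The index ranges for different $k\in P$ are disjoint, so these $o_k^2$ sum to at most $CR(K,L)$. For $j\in[K,L]$, the other members of $P$ contribute at most $C(2^{K-j}\beta_K+2^{j-L}\beta_L)$ to the maximum in (12). This proves (9).

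Suppose that $R(K,L)$ is bounded in $L$. Then $\sum\beta_k^2<\infty$ by (9), which in case (a) gives (M1). In case (b), a pointwise limit of minimizers gives a sequence $\lambda_k$ of bounded variation with $\sum(b_k-\lambda_k)^2<\infty$. It tends to zero because $b_k$ does. For the unmodified steps,

$$\sum_{m\in I_k}h_m|\nu_m-2\lambda_k|\le C(\beta_k+|b_k-\lambda_k|),$$

which gives (M2). Both conclusions contradict the hypothesis, and (10) follows. ∎

We fix this choice of signs and steps. The next lemma produces bounded loads $q_j$ on which the signal $y$ does an infinite total amount of work.

**Lemma 4.3:** There are times $T_j$ with $T_{j+1}\ge T_j+1$, smooth functions $q_j$ supported in $[T_j,T_{j+1}]$ for $j\ge1$, a step function $\lambda(t)$, and a smooth function $\omega(t)>0$ with the following properties.

(i) $|\dot\omega|\le\omega/2$, $|\ddot\omega|\le\omega$, and $\int_0^\infty\omega^2=\infty$.

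(ii) $|q_j|\le1$, $|\dot q_j|+|\ddot q_j|\le C\omega$, and $-\int y\,\dot q_j\,dt\ge1/j$.

(iii) $|y-\lambda|\le C\omega$ on the support of $q_j$, and $|\dot y|\le C\omega$ within distance one of it. If $t-s\ge1$, the variation of $\lambda$ on $[s,t]$ is at most $C\int_s^t\omega^2$.

(iv) $\int_{T_j}^{T_{j+1}}\omega^2\le C/j$ and $\sum_{t_m\ge T_j}h_m^2\le1/j$. Moreover, $\omega^2+|y|+|\lambda|\le C/j$ on $[T_j,\infty)$.

*Proof:* Given $j$, choose $T_j=K-1$ beyond all earlier supports. Take $K$ so large that $\sum_{t_m\ge T_j}h_m^2\le1/j$ and that $|y|$ and $\beta_k$ are at most $1/(2j)$ from time $T_j$ on. We have $R(K,K)=0$. Repeating the last entry of a minimizer shows that $R(K,L+1)-R(K,L)\le1/j$. By (10), there is an $L$ with $1/j\le R(K,L)\le2/j$.

Let $\lambda_k$ be the minimizer, and put $r_k=b_k-\lambda_k$. The optimality condition for (7) says that

$$\sum_kr_k\phi_k\le\sum_k|\phi_{k+1}-\phi_k|$$

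for all vectors $\phi$, with equality for $\phi=\lambda$. Constant vectors give $\sum r_k=0$, and vectors with one jump show that all partial sums of $r$ lie in $[-1,1]$. The equality case gives

$$\sum_kr_kb_k=\sum_kr_k^2+\sum_k|\lambda_{k+1}-\lambda_k|\ge1/j .$$

Define the compactly supported function $q_j$ by $\dot q_j=-\sum_kr_k\chi(t-k)$. Then $|q_j|\le1$ and $-\int y\dot q_j=\sum r_kb_k\ge1/j$.

Extend $r_k$ and $\lambda_k$ by zero outside $[K,L]$. On $[k,k+1)$, for $K-1\le k\le L$, put

$$\lambda(t)=\lambda_k,\qquad\gamma(t)=r_k^2+|\lambda_{k+1}-\lambda_k|+\beta_k^2 .$$

By (9), the integral of $\gamma$ over these intervals lies between $1/j$ and $C/j$. Carry this out for every $j$, and put $\lambda=\gamma=0$ elsewhere.

Let $\omega^2$ be the convolution $\gamma*\operatorname{sech}$. Since $|\operatorname{sech}'|$ and $|\operatorname{sech}''|$ are at most $\operatorname{sech}$, (i) holds. Since $\gamma$ is constant on unit intervals, $\gamma\le C\omega^2$. Together with (8), this gives the rest of (ii) and all of (iii). The bounds on $\omega$ in (iv) follow from $\sum_ie^{-|i-j|}/i\le C/j$. ∎

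### C. Construction of the Error Function

A *jet* is a triple $(\mathbf z,V,\mathbf p)$ consisting of a position, a value, and a slope. Two jets are *compatible* if

$$\|\mathbf p'-\mathbf p\|\le C\|\mathbf z'-\mathbf z\|,\qquad|V'-V-\mathbf p\cdot(\mathbf z'-\mathbf z)|\le C\|\mathbf z'-\mathbf z\|^2. \tag{15}$$

This relation is symmetric after doubling $C$. The Whitney–Glaeser theorem [15] states that if all pairs in a family of jets in $\mathbb R^n$ are compatible with one constant, then some function $F$ with a Lipschitz gradient on $\mathbb R^n$ satisfies $F(\mathbf z)=V$ and $\nabla F(\mathbf z)=\mathbf p$ for every jet of the family.

For a positive function $\omega$ with $|\dot\omega|\le\omega$, and for $s<t$, put

$$\varrho_\omega(s,t)^2=\min(1,t-s)\int_s^t\omega^2 .$$

Since $\omega$ changes by a bounded factor in unit time,

$$c\min(1,t-s)\sup_{[s,t]}\omega\le\varrho_\omega(s,t)\le C\int_s^t\omega. \tag{16}$$

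We write $\Delta$ for an increment from $s$ to $t$.

**Lemma 4.4:** Let $\omega$ be any such function, and let $\zeta$ be a curve with $\|\dot\zeta\|+\|\ddot\zeta\|\le C\omega$. Let $\zeta_{m+1}=\zeta_m+h_m\dot\zeta(t_m)$. Suppose that $s=t_l<t=t_m$, that $l$ is large, and that $\|\Delta\zeta\|\ge c\varrho_\omega(s,t)$. Then $\|\zeta_m-\zeta_l\|\ge\frac12\|\Delta\zeta\|$, and the jets

$$\Big(\zeta_i,\ -\int_0^{t_i}\|\dot\zeta\|^2,\ -\dot\zeta(t_i)\Big),\qquad i=l,m,$$

are compatible.

*Proof:* Write $\varrho=\varrho_\omega(s,t)$. The error $\mathbf e=\zeta_m-\zeta_l-\Delta\zeta$ satisfies $\|\mathbf e\|\le C\sum_{l\le i<m}\omega(t_i)h_i^2$. If $t-s\le1$, this is at most $C\varrho\max_{l\le i<m}h_i$. If $t-s\ge1$, it is at most $C\varrho(\sum_{i\ge l}h_i^3)^{1/2}$ by the Cauchy–Schwarz inequality. In both cases $\|\mathbf e\|=o(1)\varrho$ and $\omega(s)\|\mathbf e\|\le C\varrho^2$. The first assertion follows.

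By (16), $\|\Delta\dot\zeta\|\le C\varrho$. The expression in the second part of (15) equals

$$-\int_s^t(\dot\zeta-\dot\zeta(s))\cdot\dot\zeta+\dot\zeta(s)\cdot\mathbf e .$$

The integral is $O(\omega(s)^2(t-s)^2)=O(\varrho^2)$ if $t-s\le1$, and $O(\varrho^2+\varrho\|\Delta\zeta\|)$ otherwise. ∎

From now on $\omega$ is the function of Lemma 4.3, $\varrho=\varrho_\omega(s,t)$, and $S(t)=\int_0^t\omega^2$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. With $\mathbf b_0,\dots,\mathbf b_3$ the standard basis of $\mathbb C^4$, define

$$\Gamma(S,r)=\sum_{j\ge0}\varphi(2^jr)\,2^{-j}e^{\mathrm i4^jS}\,\mathbf b_{j\bmod4}.$$

**Lemma 4.5:** If $|S-S'|\le\pi$, then

$$\|\Gamma(S,0)-\Gamma(S',0)\|\ge c|S-S'|^{1/2}.$$

The map $\Gamma$ is Lipschitz in $r$. For large times, the curve $Z(t)=(\omega(t),\Gamma(S(t),\omega(t)))$ satisfies $\|\dot Z\|+\|\ddot Z\|\le C\omega$, and $\|\Delta Z\|\ge c\varrho$ whenever $\Delta S\le\pi$.

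*Proof:* The derivative $\partial_r\Gamma$ has at most one nonzero term, so it is bounded. Along the curve, the $j$th term vanishes unless $2^j\omega<2$, and its first two time derivatives are $O(2^j\omega^2)$. Summation gives the bound on $\dot Z$ and $\ddot Z$, which in fact holds at all times.

Let $0\le r\le1$ and $0<\sigma=|S-S'|\le\pi$. Take the largest $j$ with $2^jr\le1$ and $4^j\sigma\le\pi$. The $j$th term of $\Gamma(S,r)-\Gamma(S',r)$ has modulus at least $(2/\pi)2^j\sigma$. The earlier terms in the same coordinate total at most $2^j\sigma/15$. The later ones vanish if $2^{j+1}r>1$. Otherwise $4^{j+1}\sigma>\pi$, and they total at most $\frac2{15}2^{-j}\le\frac8{15\pi}2^j\sigma$. Hence

$$\|\Gamma(S,r)-\Gamma(S',r)\|\ge\tfrac13\,2^j\sigma\ge\tfrac16\min(\sigma/r,\sqrt\sigma).$$

For $r=0$ this is the first assertion. For $r=\omega(s)$ and $\sigma=\Delta S$, we have $\sigma\ge cr^2\min(1,t-s)$, so the right side is at least $c\varrho$. The left side is then at most $C\|\Delta Z\|$, by the Lipschitz dependence on $r$. ∎

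*Proof to Theorem 3.2:* We prescribe a bounded orbit together with its jets, and then extend the jets. One part of the orbit stores the work done by the signal. A second part, which moves on a circle, spends this work in bursts of fixed speed. A third part separates distant times.

*Step 1: Storing the work.* Let $\epsilon\in(0,1)$, and put $q=\epsilon\sum_j\theta_jq_j$ with amplitudes $\theta_j\in[0,1]$. Starting from zero, define the bounded sequences

$$\begin{aligned}
x^{(1)}_{m+1}&=x^{(1)}_m-h_m\big(x^{(1)}_m+q(t_m)\big)+h_m\nu_m,\\
x^{(2)}_{m+1}&=x^{(2)}_m-h_m\big(2x^{(2)}_m-q(t_m)\big)+h_m\nu_m.
\end{aligned} \tag{17}$$

Let $Y(t)$ be piecewise linear with $Y(t_m)=x^{(1)}_m-x^{(2)}_m$. The sequences $x^{(1)}_m-\xi^{(1)}_m+q(t_m)$ and $x^{(2)}_m-\xi^{(2)}_m-\frac12q(t_m)$ obey linear recursions with factors $1-h_m$ and $1-2h_m$. Their inputs are fixed multiples of $q(t_{m+1})-q(t_m)=O(\epsilon h_m\omega(t_m))$. Since $|\dot\omega|\le\omega/2$, both sequences are $O(\epsilon\omega(t_m))$. Consequently

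$$Y=y-\tfrac32q+\delta,\qquad|\delta|+|\dot\delta|\le C\epsilon\omega, \tag{18}$$

with $C$ independent of $\epsilon$ and of the amplitudes.

Put $\zeta^{(1)}=(q,\epsilon Z)\in\mathbb R^{10}$ and

$$D(t)=\int_0^tq\,dY-\int_0^t\|\dot\zeta^{(1)}\|^2-qY-\tfrac34q^2-\epsilon^2S .$$

By (18),

$$\dot D=-(y+\delta)\dot q-\|\dot\zeta^{(1)}\|^2-\epsilon^2\omega^2=-y\dot q+O(\epsilon^2\omega^2).$$

The increment $D(T_{j+1})-D(T_j)$ depends continuously on $\theta_j$ and does not depend on later amplitudes. It is negative for $\theta_j=0$. For $\theta_j=1$ it is at least $(\epsilon-C\epsilon^2)/j$. Fix $\epsilon$ so small that this is positive, and choose the $\theta_j$ successively so that every increment is zero.

For $t\in[T_j,T_{j+1}]$, Lemma 4.3 gives

$$\int_{T_j}^ty\dot q=\int_{T_j}^t(y-\lambda)\dot q+\lambda(t)q(t)-\int_{T_j}^tq\,d\lambda=O(1/j).$$

Hence

$$D(t)=D(T_1)+O(1/j)\qquad\text{for }t\ge T_j. \tag{19}$$

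*Step 2: The other two curves.* Define $\tau_k$ by $S(\tau_k)=k\pi/2$. Since $S(T_{j+1})\le C\log(j+1)$, there is a $\vartheta\in(0,1)$ such that $j^{-1/2}\le C\vartheta^{2k}$ whenever $T_{j+1}\ge\tau_k$. Thus, for $t\ge\tau_k$, the quantities

$$\omega,\quad|y|,\quad|\delta|,\quad|D-D(T_1)|,\quad\sum_{t_m\ge t}h_m^2$$

are all $O(\vartheta^{2k})$. In particular, $\tau_{k+1}-\tau_k\ge c\vartheta^{-2k}$. Put

$$\alpha(t)=\sum_{k\ge1}\arctan e^{t-\tau_k},\qquad\zeta^{(2)}=\epsilon\sqrt\pi\,e^{\mathrm i\alpha},\qquad\zeta^{(3)}=\sum_{k\ge1}\vartheta^k\arctan e^{t-\tau_k}.$$

The curves $\zeta^{(2)}$ and $\zeta^{(3)}$ satisfy the derivative bounds of Lemma 4.4, with $\dot\alpha$ and $\dot\zeta^{(3)}$, respectively, in place of $\omega$.

Let $\Psi(\alpha)=\frac12\int_0^\alpha|\sin2a|\,da$, so that $\Psi(\alpha+2\pi)=\Psi(\alpha)+2$. The function $\arctan e^t$ solves $\dot\alpha=\Psi'(\alpha)$. At any time, all terms of $\alpha$ except the one with the nearest $\tau_k$ are exponentially close to $0$ or $\pi/2$. Hence, on $[\tau_k,\tau_{k+1}]$ with $k$ large,

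$$-1\le S-\alpha\le3,\qquad\dot\alpha=\Psi'(\alpha)+O(\vartheta^{2k}),\qquad\int_0^t\dot\alpha^2=\Psi(\alpha)+\text{const}+O(\vartheta^{2k}). \tag{20}$$

The last relation follows by integrating the second against $d\alpha$, since $\alpha$ increases by $\pi/2+o(1)$ on each such interval.

For $i=1,2,3$, let $\zeta^{(i)}_{m+1}=\zeta^{(i)}_m+h_m\dot\zeta^{(i)}(t_m)$. The local errors are $O(h_m^2)$, so the initial values can be chosen to make $\zeta^{(i)}_m-\zeta^{(i)}(t_m)=O(\sum_{l\ge m}h_l^2)$. Define jets in $\mathbb R^{14}$ by

$$\begin{aligned}
\mathbf z_m&=\big(Y(t_m),\zeta^{(1)}_m,\zeta^{(2)}_m,\zeta^{(3)}_m\big),\\
V_m&=\int_0^{t_m}q\,dY-\sum_{i=1}^3\int_0^{t_m}\|\dot\zeta^{(i)}\|^2,\\
\mathbf p_m&=\big(q,-\dot\zeta^{(1)},-\dot\zeta^{(2)},-\dot\zeta^{(3)}\big)(t_m).
\end{aligned}$$

We show that all pairs with large indices $l<m$ are compatible. Let $s=t_l\in[\tau_k,\tau_{k+1})$ and $t=t_m$. Since $\zeta^{(3)}$ is increasing, (16) and Lemma 4.4 take care of its contribution for every such pair.

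*Step 3: Pairs with $t\le\tau_{k+2}$.* Here $\Delta S\le\pi$ and $\Delta\alpha\le\pi+o(1)$. Lemma 4.4 applies to $\zeta^{(1)}$ by Lemma 4.5, and to $\zeta^{(2)}$ by (16). In particular,

$$\varrho+|\Delta q|+|\Delta Y|\le C\|\mathbf z_m-\mathbf z_l\| .$$

By (18), the same bound holds for $|\Delta y|$. It remains to prove that

$$\int_s^t(q-q(s))\,dY=-\int_s^t(Y-Y(t))\dot q=O(\|\mathbf z_m-\mathbf z_l\|^2).$$

Insert (18). The term $-\frac32q$ contributes $O(|\Delta q|^2)$.

If $t-s\le1$, then either $q$ vanishes on $[s,t]$, or $|\dot y|+|\dot\delta|\le C\omega$ there. The terms $y$ and $\delta$ then contribute $O(\omega(s)^2(t-s)^2)=O(\varrho^2)$.

If $t-s\ge1$, the term $\delta$ contributes $O(\varrho^2+\varrho|\Delta q|)$. For $y$, write

$$\int_s^t(y-y(t))\dot q=\int_s^t(y-\lambda)\dot q-\int_s^t(q-q(s))\,d\lambda+(\lambda(t)-y(t))\Delta q .$$

The two integrals on the right are $O(\varrho^2)$ by Lemma 4.3(iii). If $\Delta q\ne0$, then $s$ or $t$ lies in the support of $q$. The same lemma then gives $|\lambda(t)-y(t)|\le C\varrho+C\varrho^2+|\Delta y|$. Since $q$ is bounded, the required estimate follows.

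*Step 4: Pairs with $t>\tau_{k+2}$.* Here $|\zeta^{(3)}_m-\zeta^{(3)}_l|\ge c\vartheta^k$. It is therefore enough to verify (15) for the remaining components up to an additive error $O(\vartheta^{2k})$.

Omit the contribution of $\zeta^{(3)}$ and subtract a fixed constant from the values. By (18)–(20), both jets then lie within $O(\vartheta^{2k})$ of members of the following bounded family:

$$\begin{aligned}
\mathbf z&=\big(-\tfrac32q,\ q,\ 0,\ \epsilon\Gamma(S,0),\ \epsilon\sqrt\pi e^{\mathrm i\alpha}\big),\\
V&=-\tfrac34q^2+\epsilon^2S-\pi\epsilon^2\Psi(\alpha),\\
\mathbf p&=\big(q,\ 0,\ 0,\ 0,\ -\mathrm i\epsilon\sqrt\pi\,\Psi'(\alpha)e^{\mathrm i\alpha}\big).
\end{aligned}$$

Here $q$, $S$, and $\alpha$ are free parameters with $|q|\le1$ and $-1\le S-\alpha\le3$. It suffices to show that all pairs in this family are compatible.

By boundedness, only nearby positions need attention. For these, $S-S'$ and $\alpha-\alpha'$ are close to multiples of $2\pi$, by Lemma 4.5. The two multiples agree, because $|(S-S')-(\alpha-\alpha')|\le4$. A jet is unchanged when $2\pi$ is added to both $S$ and $\alpha$, so we may assume that both differences are small. The three terms of $V$ can now be checked separately.

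- The $q$-part is the jet of the polynomial $Yq+\frac34q^2$ on the line $Y=-\frac32q$.
- The $S$-part has zero slope, and $|S-S'|\le C\|\Gamma(S,0)-\Gamma(S',0)\|^2$ by Lemma 4.5.
- The $\alpha$-part is locally the jet of the planar function $-\pi\epsilon^2\Psi(\arg\zeta)$, whose gradient is Lipschitz near the circle.

This proves compatibility.

*Step 5: Conclusion.* The Whitney–Glaeser theorem gives a function $F$ on $\mathbb R^{14}$ with a Lipschitz gradient and $\nabla F(\mathbf z_m)=\mathbf p_m$ for all large $m$. Define

$$E\big(x^{(1)},x^{(2)},\zeta\big)=\tfrac12\big(x^{(1)}\big)^2+\big(x^{(2)}\big)^2+F\big(x^{(1)}-x^{(2)},\zeta\big),\qquad\zeta\in\mathbb R^{13}.$$

By (17) and the definition of $\zeta^{(i)}_m$, the bounded sequence

$$\mathbf w_m=\big(x^{(1)}_m,x^{(2)}_m,\zeta^{(1)}_m,\zeta^{(2)}_m,\zeta^{(3)}_m\big)$$

solves (6) for large $m$. Finally, $\|\nabla E(\mathbf w_m)\|\ge\epsilon\sqrt\pi\,\dot\alpha(t_m)$, and $\dot\alpha\ge\frac12\operatorname{sech}1$ within distance one of every $\tau_k$. Hence (4) fails. ∎

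## V. Conclusion

For sample errors with locally Lipschitz gradients, the restart leads to different exact conditions for different orders. Arbitrary orders require (M1), a fixed order requires only (M2), and uniformly random orders require no decay. For smooth activation functions, the first two cases share the exact condition (M3).

Two questions remain open. The first is whether the examples of Theorem 3.2 can be given the three-layer form (1). The second is to characterize the fixed-order case when the learning rates are prescribed exactly, rather than up to bounded factors.
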